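# A Square-Root Law for Joint Actuator-sensor Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of one actuator and one sensor of given norms that minimizes the steady-state LQG cost with identity weights. For small gains and a symmetric stable system matrix with distinct eigenvalues, Chen showed that the associated gradient flow has a unique stable equilibrium. We determine, up to constants, how much asymmetry this result tolerates. Suppose that the symmetric part of the system matrix is negative definite. Let $g>0$ be the gap between its two slowest decay rates and $\alpha$ the norm of the skew-symmetric part, both relative to the slowest rate. Uniqueness at sufficiently small gains persists if $\alpha^2\le\nu g$, where $\nu$ depends only on the condition number of the symmetric part. The exponent is sharp. For an absolute constant $C$, every neighborhood of $-I$ contains $n\times n$ matrices with $\alpha^2\le Cg$ and $2^{\Omega(n^{1/3})}$ stable equilibria at small gains. On that class the design problem is NP-hard, when gains and precision may be exponentially small. For general Hurwitz matrices, assuming the Exponential Time Hypothesis, no polynomial-time algorithm approximates the optimal saving in cost within a constant factor.

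## I. Introduction

The best performance that feedback can reach depends on where the system is actuated and where it is observed. We study the simultaneous choice of both for
$$
dx_t=Ax_t\,dt+\sqrt\epsilon\,b\,u(t)\,dt+dw_t,\qquad dy_t=\sqrt\delta\,c^\top x_t\,dt+dw'_t .
$$
Here $A\in\mathbb R^{n\times n}$ is Hurwitz, $b,c$ are unit vectors, $\epsilon,\delta>0$ are the *gains*, and $w,w'$ are independent standard Wiener processes. Let $\Phi(b,c)$ be the least long-run average of $\mathbb E(|x|^2+u^2)$ under output feedback. The task is to minimize $\Phi$.

Chen [1] posed this problem and derived a double bracket gradient flow for it. If $A$ is symmetric with distinct eigenvalues and the gains are small, the flow has one stable equilibrium, at which $b$ and $c$ lie along the slowest mode [1, Thm. 2 and Cor. 1]. The case of a non-symmetric Hurwitz matrix is left there for further research.

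*Literature review.* For a sensor alone, or an actuator alone, Belabbas [2] proved that the small-gain problem has a unique local minimum for every Hurwitz matrix and generic weights. At zero gain this minimum is given by an eigenvector. One might therefore expect the symmetry assumption in [1] to be a convenience. We show that it is not. Other work on continuous design includes an alternating algorithm for joint configuration [3] and a study of low-rank actuators for worst-case control energy [4].

Hardness is known for *selection* from a finite list of devices [5]–[7]. Those reductions encode a combinatorial problem in the list, whereas here every unit vector is admissible and only $A$ can carry the instance. We reduce from polynomial optimization on spheres, whose hardness is known [8]–[10]. One construction produces an effective interaction through weakly coupled auxiliary modes, in the spirit of the perturbation gadgets of [11].

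*Outline of contribution and organization of the paper.* Section II expresses the saving in cost through an impulse response. Section III extends the uniqueness theorem of [1] to asymmetry of the order of the square root of the spectral gap, with a constant that depends on the condition number but not on the dimension. Section IV shows that the exponent cannot be improved. Its main step realizes any quartic form, up to an additive constant, as the effective design objective of a matrix arbitrarily close to $-I$. Section V shows that, for general Hurwitz matrices, the saving is as hard to approximate as the spectral norm of a third-order tensor.

## II. Preliminaries and problem formulation

We write $\|\cdot\|$ for the spectral norm of a matrix and for the norm of $L^2=L^2(0,\infty)$.

### A. The cost and the saving

Let $K,\Sigma$ be the positive semidefinite solutions of
$$
A^\top K+KA-\epsilon Kbb^\top K+I=0,\qquad A\Sigma+\Sigma A^\top-\delta\Sigma cc^\top\Sigma+I=0 .
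$$
The standard LQG formula [1, Lemma 1] reads $\Phi=\operatorname{tr}K+\epsilon\,b^\top K\Sigma Kb$. At zero gains the solutions are
$$
K_0=\int_0^\infty e^{A^\top t}e^{At}dt,\qquad \Sigma_0=\int_0^\infty e^{At}e^{A^\top t}dt .
$$
The open-loop cost is $\operatorname{tr}K_0$, and we call $\operatorname{tr}K_0-\Phi$ the *saving*. Define
$$
G_{\epsilon,\delta}(b,c):=\int_0^\infty (b^\top Ke^{At}\Sigma c)^2dt,\qquad G:=G_{0,0}.
$$

**Lemma 1.** *The saving equals $\epsilon\delta\,G_{\epsilon,\delta}$. With $\mu:=\int_0^\infty\|e^{At}\|^2dt$, we have $|G_{\epsilon,\delta}-G|\le2(\epsilon+\delta)\mu^7$.*

*Proof.* Subtracting the equations at zero gains gives
$$
K_0-K=\epsilon\int_0^\infty e^{A^\top t}Kbb^\top Ke^{At}dt,\qquad
\Sigma_0-\Sigma=\delta\int_0^\infty e^{At}\Sigma cc^\top\Sigma e^{A^\top t}dt .
$$
The first trace is $\epsilon b^\top K\Sigma_0Kb$. So the saving is $\epsilon b^\top K(\Sigma_0-\Sigma)Kb=\epsilon\delta G_{\epsilon,\delta}$. The same formulas give $\|K\|,\|\Sigma\|\le\mu$, $\|K_0-K\|\le\epsilon\mu^3$ and $\|\Sigma_0-\Sigma\|\le\delta\mu^3$. Hence $\sqrt{G_{\epsilon,\delta}}$ and $\sqrt G$ are at most $\mu^{5/2}$ and differ by at most $(\epsilon+\delta)\mu^{9/2}$. ∎

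### B. Stable equilibria

A *design* is a pair $(b,c)$ with each vector taken up to sign. By Lemma 1, the flow of [1] is, after a change of time scale, gradient ascent of $G_{\epsilon,\delta}$ on the manifold of designs. Call a critical point a *second-order point* if its Hessian is negative semidefinite. Every Lyapunov stable equilibrium is a second-order point, and every nondegenerate local maximum is exponentially stable.

Put
$$
Z(t):=K_0e^{At}\Sigma_0,\qquad Z[f]:=\int_0^\infty f(t)Z(t)\,dt\quad(f\in L^2),
$$
so that $G=\|b^\top Zc\|^2$. Suppose that $Z[f]c=\sigma b$ and $Z[f]^\top b=\sigma c$. For a tangent vector $p=(b',c')$, with $b'\perp b$ and $c'\perp c$, set
$$
\ell(p):=b'^\top Zc+b^\top Zc'\in L^2,\qquad q(p):=\sigma(|b'|^2+|c'|^2)-2b'^\top Z[f]c' .
$$

**Lemma 2.**

1. *Let $G(b,c)=\sigma^2>0$ and $f=b^\top Zc/\sigma$. The design is critical if and only if $Z[f]c=\sigma b$ and $Z[f]^\top b=\sigma c$. Its Hessian is then $2(\|\ell\|^2-\sigma q)$. At a second-order point, $\sigma=\|Z[f]\|$.*
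2. *Each nondegenerate local maximum of $G$ continues to an exponentially stable equilibrium for all small gains. If it is the only second-order point of $G$, there is no other stable equilibrium for small gains.*
3. *For a direct sum, $\max G_{A\oplus A'}=\max\{\max G_A,\max G_{A'}\}$. A nondegenerate local maximum of $G_A$ with value above $\max G_{A'}$ remains one for $G_{A\oplus A'}$.*

*Proof.* For (1), expand $G(b+sb',c+sc')/(|b+sb'|^2|c+sc'|^2)$ to second order in $s$. At a second-order point $q\ge0$, and testing $q$ on the other singular pairs of $Z[f]$ gives $\sigma=\|Z[f]\|$.

For (2), $G_{\epsilon,\delta}$ is analytic in all variables near zero gains, since $A$ is Hurwitz. Use the implicit function theorem, compactness, and the fact that a limit of second-order points is a second-order point.

For (3), $Z$ is block diagonal, so the triangle and Cauchy–Schwarz inequalities give the maximum. At a critical point in the first block, $\ell$ does not involve the second block. The form $q$ splits, and its second part is positive definite because $\|Z_{A'}[f]\|^2\le\max G_{A'}<\sigma^2$. ∎

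### C. Problem formulation: asymmetry versus spectral gap

Write $A=-S+J$ with $S$ symmetric and $J$ skew-symmetric. If $S$ is positive definite, let $a_1\le\dots\le a_n$ be its eigenvalues and $v_1$ a unit eigenvector for $a_1$. Define
$$
g:=(a_2-a_1)/a_1,\qquad \alpha:=\|J\|/a_1 .
$$
Replacing $(A,\epsilon,\delta)$ by $(sA,s^2\epsilon,s^2\delta)$ divides $\Phi$ by $s$ and preserves $g$ and $\alpha$.

**Problem.** How large can $\alpha$ be, in terms of $g$, before the stable equilibrium ceases to be unique?

## III. Uniqueness below the threshold

**Theorem 1.** *For every $\kappa>1$ there is $\nu>0$ such that the following holds for all $n\ge2$. Suppose that $S$ is positive definite, $a_n\le\kappa a_1$, $g>0$, and*
$$
\alpha^2\le\nu g .
$$
*Then, for all sufficiently small gains (depending on $A$), the flow has exactly one stable equilibrium. It is exponentially stable and minimizes $\Phi$ globally. Its limit at zero gains is within $O_\kappa(\alpha+\alpha^2/g)$ of $(v_1,v_1)$.*

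**Remark 1.** Ordinary eigenvector perturbation theory would ask for $\alpha\ll g$. The improvement comes from a parity: to first order, $J$ changes $Z$ by a skew-symmetric matrix, and such a change can be rotated away.

*Proof of Theorem 1.* Scale so that $a_1=1$. The constants in $O(\cdot)$ and $\gtrsim$ depend only on $\kappa$. Since $g\le\kappa$, a small $\nu$ makes $\alpha$ small. By Lemma 2(2), it suffices to show that $G$ has only one second-order point, that it is nondegenerate, and that it lies where stated.

For $J=0$, the function $Z$ equals $Z_S(t):=\frac14S^{-2}e^{-St}$, and
$$
Z_S[f]=\psi_f(S),\qquad \psi_f(a):=\frac1{4a^2}\int_0^\infty f(t)e^{-at}dt .
$$
The function $Z(t)$ is holomorphic in complex $J$ and bounded by $e^{-t/2}$ for $\|J\|\le\frac12$. Replacing $J$ by $-J$ exchanges $K_0$ and $\Sigma_0$, and hence transposes $Z$. Cauchy's estimates give
$$
Z(t)=Z_S(t)+Z_1(t)+O(\alpha^2e^{-t/2}),\qquad Z_1^\top=-Z_1,\quad Z_1(t)=O(\alpha e^{-t/2}).\tag{1}
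$$

Let $\phi_a(t):=\sqrt{2a}\,e^{-at}$. The map $f\mapsto\psi_f$ is bounded from $L^2$ to $C^1[1,\kappa]$, and $\psi_{\phi_{\bar a}}(a)=\sqrt{2\bar a}/(4a^2(a+\bar a))$. So there is $r_0>0$ such that
$$
\psi_f\gtrsim1\quad\text{and}\quad-\psi_f'\gtrsim1\quad\text{on }[1,\kappa]\tag{2}
$$
whenever $\|f-\phi_{\bar a}\|\le r_0$ for some $\bar a\in[1,\kappa]$. Let $\mathcal B$ be the closed ball of radius $r_0$ about $\phi_1$.

*Step 1: locating the second-order points.* Let $(b,c)$ be a second-order point. Then $b$ maximizes the quadratic form $G(\cdot,c)$ on the sphere, so $\sigma^2:=G(b,c)\ge G(c,c)\gtrsim1$. With $f$ as in Lemma 2(1),
$$
\psi_f(S)c=\sigma b+O(\alpha),\qquad \psi_f(S)b=\sigma c+O(\alpha).\tag{3}
$$
Put $\bar a:=b^\top Sb$. Since $S$ commutes with $\psi_f(S)$, (3) gives $c^\top Sc=\bar a+O(\alpha)$. Consider the tangent vector
$$
b'=(S-\bar aI)b,\qquad c'=(S-(c^\top Sc)I)c .
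$$
By (3), $b'^\top Z[f]c'$ equals both $\sigma|b'|^2$ and $\sigma|c'|^2$ up to $O(\alpha)$. Thus $q=O(\alpha)$, and the Hessian inequality $\|\ell\|^2\le\sigma q$ yields
$$
\|b^\top(S-\bar aI)Z_Sc\|=O(\sqrt\alpha).
$$
For $y:=b^\top Z_Sc$, this says that $\|\dot y+\bar ay\|=O(\sqrt\alpha)$. By variation of constants, $y=y(0)e^{-\bar at}+O(\sqrt\alpha)$ in $L^2$. Also $\sigma f=y+O(\alpha)$. After a choice of the sign of $c$, we obtain $f=\phi_{\bar a}+O(\sqrt\alpha)$, so (2) applies.

Now $\sigma=\|Z[f]\|=\psi_f(1)+O(\alpha)$, while $|\psi_f(S)b|=\sigma+O(\alpha)$. By (2),
$$
\bar a-1\lesssim b^\top\big(\psi_f(1)^2I-\psi_f(S)^2\big)b=O(\alpha).
$$
Hence $f\in\mathcal B$.

*Step 2: removing the first-order term.* Fix any $f\in\mathcal B$ and put $\Psi:=\psi_f(S)$. The solution $X$ of $\Psi X+X\Psi=Z_1[f]$ is skew-symmetric and $O(\alpha)$. By (1),
$$
e^{-X}Z[f]e^{-X}=\Psi+O(\alpha^2).
$$
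Since $\Psi\gtrsim I$, the orthogonal polar factor of this matrix is $I+O(\alpha^2)$. Absorbing it, we obtain orthogonal matrices $O_1,O_2=I+O(\alpha)$ with two properties. First, $\tilde\Psi:=O_1^\top Z[f]O_2$ is symmetric and equals $\Psi+O(\alpha^2)$. Second, for all unit $h\in L^2$,
$$
O_1^\top Z[h]O_2=\psi_h(S)+J_h+O(\alpha^2),\tag{4}
$$
where $J_h:=Z_1[h]-X\psi_h(S)-\psi_h(S)X$ is skew-symmetric and $O(\alpha)$.

By (2), Weyl's inequality and $\alpha^2\le\nu g$, the top eigenvalue $\sigma$ of $\tilde\Psi$ is simple, with gap $\gtrsim g$. Let $u$ be a unit eigenvector for it. Then $(b_f,c_f):=(O_1u,O_2u)$ is the top singular pair of $Z[f]$. From $(\psi_f(1)I-\Psi)u=O(\alpha^2)$ and (2), we get
$$
(S-I)u=O(\alpha^2),\qquad \psi_h(S)u=\psi_h(1)u+O(\alpha^2).\tag{5}
$$
In particular, $u=\pm v_1+O(\alpha^2/g)$.

A tangent vector at $(b_f,c_f)$ has the form $p=(O_1x,O_2y)$ with $x,y\perp u$. We have
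$$
2q(p)=(x+y)^\top(\sigma I-\tilde\Psi)(x+y)+(x-y)^\top(\sigma I+\tilde\Psi)(x-y)\gtrsim g|x+y|^2+|x-y|^2 .
$$
By (4), (5) and the skew-symmetry of $J_h$,
$$
\langle h,\ell(p)\rangle=O(\alpha^2|x+y|+\alpha|x-y|).
$$
Therefore
$$
\|\ell(p)\|^2\lesssim(\alpha^4/g+\alpha^2)\,q(p)\lesssim\alpha^2q(p).\tag{6}
$$

*Step 3: a contraction.* Define $T(f):=b_f^\top Zc_f\in L^2$. By (4) and (5), $T(f)=\frac14e^{-t}+O(\alpha^2)$. Differentiate the singular pair equations in a unit direction $h$. The velocity $p$ of $(b_f,c_f)$ satisfies $q(p)=\langle h,\ell(p)\rangle$, and the derivative of $T$ is $\ell(p)$. By (6),
$$
\|\ell(p)\|^2\lesssim\alpha^2q(p)\le\alpha^2\|\ell(p)\|.
$$
Thus $f\mapsto T(f)/\|T(f)\|$ maps $\mathcal B$ into itself with Lipschitz constant $O(\alpha^2)$.

By Step 1 and Lemma 2(1), every second-order point is $(b_f,c_f)$ for a fixed point $f$ of this contraction. So there is only one, and it is the global maximum. By (6), $\|\ell\|^2-\sigma q$ is negative definite there. Its location follows from Step 2. ∎

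## IV. Analysis above the threshold

For $\rho\in(0,\frac12]$ and $C>0$, let $\mathcal A_{\rho,C}$ consist of the square matrices, of any size, with
$$
\|A+I\|\le\rho,\qquad g>0,\qquad \alpha^2\le Cg .
$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every fixed rational $\rho\in(0,\frac12]$.*

1. *For every $m\ge2$, some $A\in\mathcal A_{\rho,C}$ of size at most $m^3+2$ has at least $2^{m-1}$ exponentially stable equilibria for all sufficiently small gains.*
2. *Given rational $A\in\mathcal A_{\rho,C}$, gains $\epsilon,\delta\in(0,\rho]$ and a threshold, all written in binary, it is NP-hard to decide whether $\min\Phi$ is at most the threshold. Comparing $\max G$ with a threshold is also NP-hard.*

**Remark 2.** On $\mathcal A_{\rho,C}$ we have $a_n\le3a_1$ and $g\le4\rho$. Letting $\rho\to0$, we see that Theorem 1 becomes false if its hypothesis is replaced by $\alpha\le\nu g^\beta$ with any $\beta<\frac12$ and $\nu>0$.

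### A. A system with a prescribed quartic objective

Let $Q_1,\dots,Q_r$ be symmetric $m\times m$ matrices, and set
$$
F(x):=\sum_{j=1}^r(x^\top Q_jx)^2,\qquad x\in S^{m-1}.
$$
Up to an additive constant, every quartic form on the sphere has this shape. Indeed, write it as a quadratic form in $xx^\top$ and add a large multiple of $\operatorname{tr}((xx^\top)^2)=1$.

**Proposition 1.** *Fix a rational $\rho\in(0,\frac12]$. There is a polynomial family $A_\tau$ of matrices of size $m(r+1)$, with $A_0$ diagonal, $A_0\le-I$ and $\|A_0+I\|=\rho/2$, such that:*

1. *$32\max G=1+2\tau^4\max F+O(\tau^6)$.*
2. *For small $\tau>0$, each nondegenerate local maximum $x$ of $F$ gives a nondegenerate local maximum of $G$, which tends to $((x,0),(x,0))$ as $\tau\to0$.*

*Moreover, given rational $Q_j$ and $\eta>0$, one can compute in polynomial time a rational $\tau>0$ and a rational matrix $A$ such that $\|A-A_0\|\le\eta$ and*
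$$
\Big|\frac{32\max G_A-1}{2\tau^4}-\max F\Big|\le\eta .
$$

We first set up the construction. Let $d_j:=1+j\rho/(2r)$ and $D:=\operatorname{diag}(d_1I_m,\dots,d_rI_m)$. Let $U$ be a column of $m\times m$ blocks $U_1,\dots,U_r$, and put $M_j:=U_j^\top U_j$. With symmetric matrices $P_1,P_2$, define
$$
A_\tau:=\begin{pmatrix}-I+\tau^2P_1+\tau^4P_2&0\\ \tau U&-D\end{pmatrix}.
$$
The blocks are numbered $0,\dots,r$. The matrices $U,P_1,P_2$ are chosen below.

*Separating the dominant part.* Put $W(t):=4Z(t)$ and $\bar W:=2\int_0^\infty e^{-t}W(t)\,dt$. At $\tau=0$,
$$
W=\operatorname{diag}(e^{-t}I,\ d_j^{-2}e^{-d_jt}I),\qquad \bar W=\operatorname{diag}(I,\ z_jI),\qquad z_j:=\frac2{d_j^2(1+d_j)}<1 .
$$
Let $\Pi_0$ be the projection onto block $0$. Let $\Pi$ be the spectral projection of $\bar W\bar W^\top$, respectively $\bar W^\top\bar W$, for its $m$ eigenvalues near $1$. The standard formula [12, §§I.4.6, I.6.8]
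$$
O=\big(\Pi\Pi_0+(I-\Pi)(I-\Pi_0)\big)\big(I-(\Pi-\Pi_0)^2\big)^{-1/2}
$$
gives orthogonal matrices $O_L$, respectively $O_R$, with $O\Pi_0=\Pi O$. They equal $I$ at $\tau=0$. The matrix $\tilde W:=O_L^\top\bar WO_R$ commutes with $\Pi_0$, and we call its $(0,0)$ block $\Lambda$. Set
$$
Y(t):=O_L^\top W(t)O_R-e^{-t}\tilde W .
$$
The entries of $Y$ are orthogonal to $e^{-t}$ in $L^2$. Hence
$$
H_\tau(b,c):=32\,G(O_Lb,O_Rc)=(b^\top\tilde Wc)^2+2\|b^\top Yc\|^2.\tag{7}
$$

*Size of the constants.* Let $\Xi:=(d_1-1)^{-1}+\|U\|+\|P_1\|+\|P_2\|$. For complex $|\tau|\le c_0\Xi^{-2}$, with $c_0$ a small absolute constant, we have $\|A_\tau-A_0\|\le c_0(d_1-1)$ and $\|e^{A_\tau t}\|\le e^{-t/2}$. The gap $1-z_1^2$ is at least $(d_1-1)/2$, so $\|\Pi-\Pi_0\|\le\frac12$. Thus $O_L$, $O_R$, $\tilde W$ and $e^{t/2}Y(t)$ are holomorphic on this disc and bounded by an absolute constant. By Cauchy's estimates, the constants in (8)–(13) below are at most $\Xi^{O(1)}$.

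*Taylor coefficients.* At $\tau=0$, every matrix above is scalar on each block. A Taylor coefficient of any block is therefore a linear combination of products of $U_j$, $U_j^\top$, $P_1$, $P_2$. The scalar coefficients depend only on $t$ and the $d_j$ that occur in the product. A product leading from block $0$ to block $0$ has even order in $\tau$, and those of order two are $M_j$ and $P_1$.

The terms linear in $P_1$ or $P_2$ are found from the scalar system $A=-a$. There $W=a^{-2}e^{-at}$, and $\bar W=2/(a^2(1+a))$ has derivative $-\frac52$ at $a=1$. Consequently,
$$
\Lambda=I+\tau^2\Big(\tfrac52P_1+\sum_j\lambda_jM_j\Big)+\tau^4\big(\tfrac52P_2+R\big)+O(\tau^6),\tag{8}
$$
where $\lambda_j$ depends only on $d_j$, and $R$ does not depend on $P_2$. We choose
$$
P_1:=-\tfrac25\sum_j\lambda_jM_j .
$$
Then $\Lambda=I+O(\tau^4)$. Block row $0$ and block column $0$ of $Y$ are $O(\tau)$ in $L^2$, and
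$$
Y_{00}=\tau^2\sum_jh_j(t)M_j+O(\tau^4).\tag{9}
$$
Here $h_j$ depends only on $d_j$ and lies in the span of $e^{-t}$, $te^{-t}$ and $e^{-d_jt}$.

**Lemma 3.** *The functions $h_1,\dots,h_r$ are linearly independent.*

*Proof.* It suffices to show that the coefficient $\theta$ of $e^{-d_jt}$ in $h_j$ is nonzero. We may compute it with $m=r=1$, $U=1$, $d=d_j\in(1,2]$ and $z=z_j$. Modulo $\tau^2$,
$$
2K_0=\begin{pmatrix}1&\frac{\tau}{d(1+d)}\\ \frac{\tau}{d(1+d)}&\frac1d\end{pmatrix},\quad
2\Sigma_0=\begin{pmatrix}1&\frac{\tau}{1+d}\\ \frac{\tau}{1+d}&\frac1d\end{pmatrix},\quad
\bar W=\begin{pmatrix}1&\tau p\\ \tau p'&z\end{pmatrix},
$$
where $p=(1+z)/(1+d)$ and $p'=(2/d+dz)/(1+d)$. The top left and right singular vectors of $\bar W$ are $(1,\tau\beta)$ and $(1,\tau\gamma)$, with
$$
\beta=\frac{p'+zp}{1-z^2}>0,\qquad\gamma=\frac{p+zp'}{1-z^2}.
$$
To this order, the coefficient of $e^{-dt}$ in $e^{At}$ is $(0,1)^\top(-\tau/(d-1),\,1)$. Hence
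$$
\theta=\frac1d\Big(\frac1{1+d}+\beta\Big)\Big(\frac\gamma d-\frac2{d^2-1}\Big).
$$
Since $z<1$ and $dz<1$,
$$
(1+d)(p+zp')=1+z+2z/d+dz^2<1+4z<\tfrac52(1+z).
$$
Also, $1-z=(d-1)(d^2+2d+2)/(d^2(1+d))$. It follows that
$$
\gamma<\frac{5d^2}{2(d-1)(d^2+2d+2)}<\frac{2d}{d^2-1},
$$
the last inequality being equivalent to $d^2-3d-8<0$. Thus $\theta<0$. ∎

*Proof of Proposition 1.* By Lemma 3, the Gram matrix $\Gamma:=[\langle h_j,h_k\rangle]$ is positive definite. Put $N_j:=\sum_k(\Gamma^{-1/2})_{jk}Q_k$. Choose an integer $s>1+\max_j\|N_j\|$ and let $U_j:=(sI+N_j)^{1/2}$. For unit $x$,
$$
\sum_{j,k}\Gamma_{jk}(x^\top M_jx)(x^\top M_kx)=F(x)+x^\top Lx,\qquad L:=\sum_{j,k}\Gamma_{jk}(s^2I+2sN_k).
$$
We cancel the quadratic term by choosing
$$
P_2:=-\tfrac25\big(L+\tfrac12(R+R^\top)\big).
$$
Write $p_x:=((x,0),(x,0))$. By (7)–(9),
$$
H_\tau(p_x)=1+2\tau^4F(x)+O(\tau^6),\qquad \nabla H_\tau(p_x)=O(\tau^3),\tag{10}
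$$
where $\nabla$ is the gradient on the product of spheres. For the gradient, the first term of (7) contributes $O(\tau^4)$, because $\tilde W$ is block diagonal and $\Lambda=I+O(\tau^4)$. The second contributes $O(\tau^2)\cdot O(\tau)$.

*The global maximum.* Split $b=(b_0,b_*)$ and $c=(c_0,c_*)$, and choose signs so that $b_0^\top c_0\ge0$. With $\zeta:=d_1^{-5/2}$, the triangle inequality in $L^2$ gives
$$
\sqrt{H_0}\le b_0^\top c_0+\zeta|b_*||c_*|\le1-\tfrac{1-\zeta}2\big(|b_0-c_0|^2+|b_*|^2+|c_*|^2\big).
$$
Take $x=b_0/|b_0|$, or any unit $x$ if $b_0=0$. The squared distance from $(b,c)$ to $p_x$ is at most ten times the last parenthesis. So, if $\Delta$ is the distance to the manifold $\mathcal M:=\{p_x\}$,
$$
H_0\le1-k_0\Delta^2,\qquad k_0:=(1-\zeta)/20 .\tag{11}
$$
The second derivatives of $H_\tau-H_0$ are $O(\tau)$. Expand this difference along a shortest geodesic from a nearest point $p_x$. By (10) and (11),
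$$
H_\tau\le1+2\tau^4F(x)-k_0\Delta^2+O(\tau^6+\tau^3\Delta+\tau\Delta^2).\tag{12}
$$
For small $\tau$, the $\tau\Delta^2$ term is at most $k_0\Delta^2/2$. Maximizing over $\Delta$, and using (10) for the lower bound, we obtain
$$
\max H_\tau=1+2\tau^4\max F+O(\tau^6).\tag{13}
$$

*The local maxima.* Take local analytic coordinates $(x,w)$ in which $\mathcal M=\{w=0\}$. By (10), the function $\tau^{-4}(H_\tau(x,\tau^2w)-1)$ extends analytically to $\tau=0$, with value
$$
2F(x)+\tfrac12\,\partial_w^2H_0(x,0)[w,w].
$$
The quadratic form in $w$ is negative definite by (11). A nondegenerate local maximum $x$ of $F$ thus gives a nondegenerate local maximum $(x,0)$ of this limit. It persists by the implicit function theorem.

*Computation.* The entries of $\Gamma$ are rational and of polynomial bit length, so $\|\Gamma^{-1}\|\le2^{\mathrm{poly}}$. Before defining $P_1$ and $P_2$, replace each $U_j$ by a rational approximation and redefine $N_j:=U_j^\top U_j-sI$. The argument above then applies with $\sum\Gamma_{jk}(x^\top N_jx)(x^\top N_kx)$ in place of $F$. Polynomially many bits keep this function within $\eta/2$ of $F$.

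Taylor coefficients of order at most four require a fixed number of matrix products and entrywise divisions by rationals. So $P_1,P_2$ are rational and computable in polynomial time, and $\Xi\le2^{\mathrm{poly}}$. Estimate (13) holds for $\tau\le\Xi^{-O(1)}$ with constant $\Xi^{O(1)}$. Hence some $\tau=2^{-\mathrm{poly}}$ suffices. ∎

### B. Opening the gap

The symmetric part of $A_\tau$ may have a very small gap. We add two states that open a gap of order $\alpha^2$ without affecting the optimum.

*Proof of Theorem 2.* Put $\omega:=\rho/2$ and $g_0:=c_1\omega^2$, where $c_1$ is a small absolute rational constant. Let
$$
A':=\begin{pmatrix}-1+g_0&\omega\\-\omega&-1\end{pmatrix}.
$$
If $g_0$ is replaced by $0$, then $K_0=\Sigma_0=I/2$ and $b^\top e^{A't}c=e^{-t}\cos(\omega t+\varphi)$ for some phase $\varphi$. In that case
$$
32\max G=\tfrac12\big(1+(1+\omega^2)^{-1/2}\big)\le1-\omega^2/8 .
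$$
On the ball $\|A+I\|\le\frac12$, the function $G$ is Lipschitz in $A$ with an absolute constant. So for small $c_1$ we have $32\max G_{A'}\le1-\omega^2/16$.

Let $A:=A_\tau\oplus A'$, with $\|A_\tau-A_0\|\le g_0/2$. Then $\|A+I\|\le\rho$, $a_1=1-g_0$, $a_2\ge1-g_0/2$ and $\|J\|=\omega$. Hence $A\in\mathcal A_{\rho,C}$ with $C=4/c_1$. By Lemma 2(3), the block $A'$ changes neither the maximum of $G$ nor the local maxima supplied by Proposition 1, once $\tau$ is small.

Given a graph on $m$ vertices with at least one edge, take one matrix $Q_{ij}=e_ie_j^\top+e_je_i^\top$ for each edge. Then $F=4\sum_{ij\in E}x_i^2x_j^2$.

For (1), take the complete graph. Then $F=2(1-\sum_ix_i^4)$. Up to sign, it has $2^{m-1}$ nondegenerate maxima, given by $x_i^2=1/m$. The size of $A$ is $m(\binom m2+1)+2\le m^3+2$. Apply Proposition 1 and Lemma 2(2).

For (2), the Motzkin–Straus theorem [8] says that the maximum of $\sum_{ij\in E}y_iy_j$ on the standard simplex is $\frac12(1-1/k)$, where $k$ is the clique number. So $\max F=2(1-1/k)$, and the possible values are at least $2/m^2$ apart. Use the last part of Proposition 1 with $\eta=\min\{1/(2m^2),g_0/2\}$. Since $\max F\ge1$, the block $A'$ again leaves the maximum unchanged, and $\max G$ determines $k$.

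Finally, take rational gains at most $\min\{\rho,\tau^4/(256m^2)\}$. Here $\mu\le1$, so Lemma 1 gives
$$
\Big|\frac{32\max G_{\epsilon,\delta}-1}{2\tau^4}-2\Big(1-\frac1k\Big)\Big|\le\frac3{4m^2}.
$$
The number $\operatorname{tr}K_0$ is rational and computable in polynomial time. Thus one comparison of $\min\Phi$ with a rational threshold decides whether the graph has a clique of a given size. ∎

### C. The role of precision

The reduction uses very high precision. Near $-I$, moderate precision is inexpensive.

**Proposition 2.** *If $\|A+I\|\le\frac12$ and $0<\eta<\frac12$, a design with $G\ge(1-\eta)\max G$ can be found in time $2^{O(\log^2(1/\eta))}$ times a polynomial in the input size.*

*Proof.* We have $I/3\le K_0,\Sigma_0\le I$. Hence $\max G\ge2\|K_0(I-A)^{-1}\Sigma_0\|^2$ is bounded below by an absolute constant. In the series
$$
e^{At}=\sum_k(A+I)^k\,\frac{t^ke^{-t}}{k!},
$$
the $k$-th term has $L^2$ norm at most $2^{-k}$. Keep $l=O(\log(1/\eta))$ terms and orthonormalize the scalar functions. This approximates $G$, within a small multiple of $\eta$, by a form $\sum_{j\le l}(b^\top M_jc)^2$. The maximum of that form is $\max_{|f|=1}\|\sum_jf_jM_j\|^2$. Search a grid of $(O(\sqrt l/\eta))^l$ directions $f$, computing an approximate top singular pair for each. ∎

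## V. General Hurwitz systems

For fixed $c$, maximizing $G$ over $b$ is an eigenvalue problem, and likewise with the roles exchanged. The joint problem is much harder, even at moderate precision. For $m\times m$ matrices $M_1,\dots,M_r$, put
$$
T(x,y):=\sum_j(x^\top M_jy)^2 .
$$
Its maximum over unit $x,y$ is the squared spectral norm of the tensor with slices $M_j$.

**Theorem 3.** *Given rational $M_j$ with $\|M_j\|\le1$ and rational $\eta\in(0,\frac12)$, one can compute, in time polynomial in the input size and $1/\eta$, a rational matrix $A$ of size $2m(r+1)$ and a number $\lambda>0$ with the following properties. All eigenvalues of $A$ have real part $-1$, and $\|A\|\le(r/\eta)^{O(1)}$. For all unit $b,c$ and all gains at most $(\eta/r)^{O(1)}$,*
$$
|\lambda G_{\epsilon,\delta}(b,c)-T(E_1^\top b,E_3^\top c)|\le\eta,
$$
*where $E_1$ and $E_3$ embed $\mathbb R^m$ as the first and the last $m$ coordinates.*

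*Proof.* Taking cube roots of singular values, choose $N_j$ with $\|N_j\|\le1$ and $N_j^\top N_jN_j^\top=M_j$. Rounding the $N_j$ to rationals changes $T$ by at most $\eta/2$, so we may assume that they are rational. Let
$$
\Omega:=\bigoplus_{j=1}^rj\begin{pmatrix}0&-I_m\\I_m&0\end{pmatrix},\quad
U:=(I_m,0,\dots,I_m,0)^\top,\quad V:=(0,N_1,\dots,0,N_r).
$$
Then $VU=0$ and $Ve^{\Omega t}U=N(t):=\sum_j\sin(jt)N_j$. For an integer $\omega\ge r^2$, set
$$
L:=\begin{pmatrix}\omega U&I&0\end{pmatrix},\qquad
R:=\begin{pmatrix}0\\I\\\omega V\end{pmatrix},\qquad A:=-I+\omega R\Omega L .
$$
Since $LR=I$, the eigenvalues of $A$ have real part $-1$, and
$$
e^{At}=e^{-t}\big(I+R(e^{\omega\Omega t}-I)L\big)=\omega^2e^{-t}\big(E_3N(\omega t)E_1^\top+O(\sqrt r/\omega)\big).
$$
Insert this expression in
$$
Z(t)=\int_0^\infty\!\!\int_0^\infty e^{A^\top s}e^{A(s+t+s')}e^{A^\top s'}\,ds\,ds' .
$$
The integral $\int_0^\infty e^{-2s}e^{\mathrm ik\omega s}ds$ equals $\frac12$ for $k=0$ and has modulus at most $1/\omega$ for other integers $k$. So each trigonometric term may be replaced by its mean, with error $O(1/\omega)$.

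The mean of $\sin(i\xi)\sin(j(\xi+\theta+\xi'))\sin(k\xi')$ over $\xi,\xi'$ is $-\frac14\sin(j\theta)$ if $i=j=k$, and is zero otherwise. Therefore
$$
\omega^{-6}Z(t)=-\tfrac1{16}e^{-t}\Big(\sum_j\sin(j\omega t)E_1M_jE_3^\top+O(r^3/\omega)\Big).
$$
Squaring and averaging once more gives
$$
2^{10}\omega^{-12}G(b,c)=T(E_1^\top b,E_3^\top c)+O(r^4/\omega).
$$
Take $\omega$ to be a large constant multiple of $r^4/\eta$, and put $\lambda=2^{10}\omega^{-12}$. Since $\mu=O(r^2\omega^4)$, Lemma 1 extends the estimate to the stated gains. ∎

**Corollary 1.** *Assume the Exponential Time Hypothesis (ETH), and fix $0<\beta<\frac12$. No polynomial-time algorithm approximates the optimal saving for Hurwitz matrices within a factor $\exp(\log^\beta n)$. This holds even when $\|A\|$, $1/\epsilon$ and $1/\delta$ are polynomially bounded in $n$ and all eigenvalues have real part $-1$.*

*Proof.* Barak et al. [10, Thm. 2.5] show that, under ETH and for $2\beta'+\beta''<1$, the $2\to4$ norm of an $m\times m$ matrix cannot be approximated within a factor $\exp(\log^{\beta'}m)$ in time less than $m^{\log^{\beta''}m}$.

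Given such a matrix, scale its rows $u_j$ by a common factor so that $\max_j|u_j|\in[\frac12,1]$. Put $M_j=u_ju_j^\top$. By Cauchy–Schwarz,
$$
\max T=\max_{|x|=1}\sum_j(u_j^\top x)^4\ge\tfrac1{16}.
$$
With $\eta=\frac1{32}$, Theorem 3 makes $\lambda\max G_{\epsilon,\delta}$ equal to the fourth power of the norm within a factor of two. Since $n=2m(m+1)$, any $\beta'\in(\beta,\frac12)$ gives the claim. ∎

**Remark 3.** Corollary 1 concerns the saving, which is the only part of $\Phi$ that the design affects. It gives no multiplicative hardness for $\Phi$ itself. By the scaling in Section II-C, the hard instances can be converted to instances with $\epsilon=\delta=1$.

## VI. Conclusions

At small gains, and for a negative definite symmetric part of bounded condition number, the uniqueness theorem of [1] survives asymmetry up to a constant times the square root of the spectral gap. With a larger constant it fails, arbitrarily close to $-I$. There the flow can have superpolynomially many stable equilibria, and exact design is NP-hard. For general Hurwitz matrices, under ETH, even a constant-factor approximation of the optimal saving is out of reach in polynomial time.

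We have not optimized $\nu$ or $C$, and we do not know whether $\nu$ must depend on the condition number. It also remains to determine whether the square-root law holds at gains that are not small.
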